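# An Exact Trail Rule for Untangled Queries in Synergy-Free Qualitative Probabilistic Networks with Binary and Multivalued Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The trail rule of Druzdzel and Henrion finds the effect of new evidence in a qualitative probabilistic network by adding the signs of active trails. It can give a wrong sign when a variable has more than two values, and an ambiguous sign when a definite one holds. We give a corrected rule for networks that specify influence signs and the number of values of each variable, but no synergies. For any set of earlier observations, the rule gives exactly the strongest valid sign on every *untangled* query, and that sign can be computed in polynomial time. A query can be tangled only if the evidence is binary and two sources of dependence between evidence and target converge at or above a binary ancestor of an earlier observation. The result therefore covers all queries with non-binary evidence, all queries whose evidence or target is a root, and all queries without earlier observations, for any mixture of binary and multivalued variables.

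## Introduction

An ambiguous answer from a qualitative model is informative only if the ambiguity belongs to the model. If it comes from the inference procedure, the user may go on to collect numbers that were never needed. Ideally, a procedure reports a sign precisely when all compatible numerical models agree on it.

Qualitative probabilistic networks (QPNs) label the arcs of a belief network with signs of stochastic dominance [Wellman, 1990]. The standard inference method rests on Theorem 4 of [Druzdzel and Henrion, 1993], which equates the influence of an evidence node $e$ on a node $n$ with the sign sum over the active trails between them.

Later work has improved this method and exposed its limits. Renooij, van der Gaag and Parsons [2002] sharpened the propagation of several observations by disregarding certain intercausal influences. Van Kouwen, Renooij and Schot [2009] repaired faults in the message-passing algorithm. Carter [2022] showed that influences between non-binary variables are not symmetric, so that the rule and these algorithms can be wrong for such variables, and asked which inferences survive. For causal diagrams, VanderWeele and Robins [2009; 2010] gave sufficient conditions for monotonicity given non-descendants of $e$, and for the sign of a covariance. To our knowledge, none of this work gives a necessary and sufficient condition for a sign to be valid after earlier observations.

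This paper gives such a condition for untangled queries (Definition 6) in networks without synergies. Two changes to the trail rule are needed. Some active trails must be left out of the sum, and some trails through non-binary nodes must count as ambiguous. The main difficulty lies with binary variables. They keep signs valid in the presence of observed descendants and active intercausal trails, and the proof must account for every case in which they do. For tangled queries we obtain a bound in each direction, but do not prove exactness.

Each variable has a given finite ordered set of at least two values, and the values of a binary variable are $0<1$. A *path* is directed and may have length zero, so every node is its own ancestor. A *trail* may follow arcs in either direction and repeats no node. We write $T[a,b]$ for the part of $T$ between $a$ and $b$. Components are those of the underlying undirected graph.

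## Qualitative Probabilistic Networks

In this paper a QPN is a directed acyclic graph $G=(V,A)$ with a sign $+$, $-$, $0$ or $?$ on each arc.

**Definition 1 (model)** *A* model *assigns a strictly positive conditional probability table to each node, subject to the following condition on every arc $a\to c$. For every value $c_0$ and every assignment $x$ to the other parents of $c$, the function $a\mapsto\Pr(c\ge c_0\mid a,x)$ is nondecreasing, nonincreasing or constant if the sign is $+$, $-$ or $0$, respectively. The sign $?$ imposes nothing.*

Mixing each table with a little of the uniform distribution preserves all arc signs. Counterexamples may therefore contain zeros, provided that the events conditioned on have positive probability.

Fix a set $O$ of nodes observed earlier, with values $o$. A *query* is a pair $(e,n)$ of distinct unobserved nodes.

**Definition 2 (exact sign)** *A sign is* valid *for $(e,n)$ if, in every model and for every $n_0$, the function $e\mapsto\Pr(n\ge n_0\mid e,o)$ behaves as that sign prescribes. The* exact sign *$I(e,n)$ is the strongest valid sign, where $0$ is stronger than $+$ and $-$, and these are stronger than $?$.*

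Signs are multiplied by $\otimes$ and added by $\oplus$ as usual. A product of nonzero signs is $?$ if some factor is $?$. A sum is $?$ if it contains $?$ or both $+$ and $-$, and the empty sum is $0$.

Arcs of sign $0$ can be deleted. So can arcs leaving $O$, after the observed values have been substituted into the tables. We assume throughout that this has been done, so that **observed nodes are sinks**. An unobserved sink that plays no part in a query is *barren*, and can be deleted as well. A *subnetwork* results from deleting nodes or arcs. If we fix the values transmitted along some arcs and delete those arcs, a model becomes a model of the subnetwork.

The original rule can fail in both directions.

*Example 1.* Take $e\to n\to c$ with positive arcs, where $n\in\{0,1,2\}$ and $c=0$ has been observed. Let $n$ have distribution $(\frac12,\frac12,0)$ if $e=0$ and $(\frac12,0,\frac12)$ if $e=1$, and let $c$ indicate $n=2$. Raising $e$ lowers $\Pr(n\ge1\mid e,o)$ from $\frac12$ to $0$, although the only trail is a positive arc. No arc is reversed here. The cause is the known failure of Bayesian updating to preserve stochastic dominance [Bikhchandani *et al.*, 1992].

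*Example 2.* Take binary nodes with positive arcs $e\to x\to n\to c$, $u\to x$ and $u\to c$, and let $c$ be observed. The trail $e\to x\leftarrow u\to c\leftarrow n$ is active and its intercausal signs are unknown, so the original rule gives $?$. Yet for each value of $u$, the probability $\Pr(n=1,o\mid e,u)$ is nondecreasing in $e$ and $\Pr(n=0,o\mid e,u)$ is nonincreasing. Averaging over $u$ shows that $+$ is valid.

## Grounded Trails

An inner node of a trail is *head-to-head* if both of its arcs on the trail point to it.

**Definition 3 (grounded trail)** *An* anchor *of a node $b$ on a trail $T$ is a path from $b$ to an observed node that meets $T$ only at $b$. The trail is* grounded *if its head-to-head nodes have pairwise disjoint anchors.*

Grounded trails are active. The troublesome trail of Example 2 is not grounded, because the only path from $x$ to $c$ runs into the trail.

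**Definition 4 (trek)** *A* trek *is a trail without head-to-head nodes. It consists of two paths, its* arms*, that start from a common node, its* top.

**Definition 5 (corrected sign)** *A grounded trail from $e$ to $n$ is* spoiled *if*

*(a) it has a head-to-head node, or*

*(b) it is a trek on which a non-binary node other than the top has an anchor, or*

*(c) it is a trek whose top is not $e$, and $e$ is non-binary.*

*Its* corrected sign *is $?$ if it is spoiled, and the product of its arc signs otherwise. $\Sigma(e,n)$ is the sum of the corrected signs of all grounded trails from $e$ to $n$.*

A trail that is grounded or spoiled in a subnetwork is also grounded or spoiled, respectively, in the whole network. Hence, if all grounded trails have the same corrected sign $+$ or $-$, this remains true in every subnetwork.

It is often convenient to attach a *probe* to $n$. This is a new binary sink $n'$, joined to $n$ by an arc of sign $\pm$, with
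$$\Pr(n'=1\mid n)=\tfrac12\pm\tfrac14\,\mathbf 1[n\ge n_0].$$
The grounded trails to $n'$ are those to $n$ prolonged by one arc, with the same tops and anchors. To prove a sign valid, we may therefore assume that the target is a binary sink.

The use of a trail with disjoint paths to the observations, in Lemmas 1 and 3, comes from the completeness proof for $d$-separation [Geiger *et al.*, 1990].

**Lemma 1 (connection)** *Let $X$ and $Y$ be disjoint sets of nodes such that every sink lies in $X\cup Y\cup O$. If some trail joins $X$ to $Y$, then a grounded trail does. It can be chosen so that, together with the anchors of its head-to-head nodes, it meets $X\cup Y$ only at its two ends.*

**Proof:** Let each node outside $X\cup Y\cup O$ select one outgoing arc. The selected arcs partition the nodes into trees, each directed towards a single terminal in $X\cup Y\cup O$. Call two trees adjacent if an arc joins them. Take a shortest sequence of adjacent trees from one with terminal in $X$ to one with terminal in $Y$. The inner trees have terminals in $O\setminus(X\cup Y)$.

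Join consecutive trees by one arc each, and let $T$ be the resulting trail between the two extreme terminals. In the first and last trees, every nonterminal node of $T$ has its selected arc on $T$. In an inner tree, this holds for all nodes of $T$ except the one nearest the terminal. Only that node can be head-to-head, and its path to the terminal is an anchor. These anchors lie in different trees. □

**Lemma 2 (shielding)** *Let $r$ be unobserved, and let $Y$ be a set of other unobserved nodes. Suppose that no grounded trail from $r$ to a node of $Y$ begins with an arc into $r$. Then the distribution of $Y$ given $r$ and $o$ is unchanged if $r$ is made a root with a uniform table.*

**Proof:** Repeatedly delete the sinks outside $O\cup Y\cup\{r\}$. Let $W$ be the component of $r$ once the arcs leaving $r$ are removed. By Lemma 1, $W$ misses $Y$. The tables of nodes in $W$ involve only nodes in $W$, and the other tables involve only $r$ and nodes outside $W$. Given $r$ and $o$, the distribution outside $W$ therefore does not depend on the table of $r$. □

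**Lemma 3 (witnesses)** *Let $T$ be a grounded trail from $e$ to $n$. If its corrected sign is $+$ or $?$, then $-$ is not valid. If its corrected sign is $-$ or $?$, then $+$ is not valid.*

**Proof:** Keep $T$, together with disjoint anchors of its head-to-head nodes in case (a), or one spoiling anchor in case (b). This subnetwork is a tree. Our tables ignore all other arcs, and all other nodes are independent and uniform.

Replace each $?$ in the tree by $+$ or $-$, and reverse the order of values at suitable nodes so that all arcs of the tree become positive. This multiplies the direction of the effect of $e$ on $n$ by the product of the chosen signs on $T$. If $T$ has an arc of sign $?$, either product can be chosen. It thus suffices to produce a strict increase in the positive tree, and also a strict decrease when $T$ is spoiled.

Except at the node $y$ below, we use only two values of each node, called $0<1$, among them its observed value if it has one. Tables extend to the unused values of a parent through a monotone map onto the used ones. Unless stated otherwise, roots of the tree are fair coins and a node with one parent copies it.

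If $T$ is a trek, dropping the anchor gives $n=e$, a strict increase.

In case (a), the head-to-head nodes $b_1,\dots,b_k$ separate $T$ into treks that carry independent coins $z_0=e,z_1,\dots,z_k=n$. Through its anchor, each $b_i$ is observed to have some value $\beta_i$. Put $M_i(z,z')=\Pr(b_i=\beta_i\mid z,z')$. The matrix of probabilities $\Pr(e,n,o)$ is a positive multiple of $M_1\cdots M_k$, and the effect of $e$ on $n$ has the sign of its determinant. The two monotone tables
$$\Pr(b_i=1\mid z,z')=\frac{1+\min(z,z')}{3},\qquad \Pr(b_i=1\mid z,z')=\frac{1+\max(z,z')}{3}$$
give $\det M_i=\frac19$ and $-\frac29$ if $\beta_i=1$, and $-\frac29$ and $\frac19$ if $\beta_i=0$. Both directions therefore occur.

In cases (b) and (c), let $y$ be the non-binary node concerned. Its parent on $T$ carries the coin $z$ of the top. Give $y$ the distribution $(\frac12,\frac12,0)$ if $z=0$ and $(\frac12,0,\frac12)$ if $z=1$. If $y=e$, drop the anchor. Then $n=z$, and $\Pr(n=1\mid e,o)$ falls from $\frac12$ to $0$ as $e$ goes from $0$ to $1$.

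If $y\ne e$, we may assume that the anchor ends in an observed $0$, by reversing all orders before choosing the tables. Let the anchor carry the indicator of $y=2$, and let the nodes of $T$ below $y$ carry the indicator of $y\ge1$. Given $o$, the pair $(z,y)$ is uniform on $(0,0),(0,1),(1,0)$. One of $e,n$ equals $z$ and the other equals $y$, so the conditional probability again falls from $\frac12$ to $0$. □

## Qualitative Forward Reasoning

We now turn to sufficiency, beginning with the case in which all grounded trails point away from $e$. The following lemma shows that the absence of spoiled trails constrains every path from $e$ to an observation.

**Lemma 4 (paths to observations)** *Let $e$ be a root, and let every sink lie in $O\cup\{n\}$. Let $P$ be a path from $e$ to an observed node $c$, with $n\notin P$, and let $C$ be the component of $n$ in $G-P$. Suppose that an arc leads from $C$ to $P$, or from a non-binary node of $P-e$ to $C$. Then some grounded trail from $e$ to $n$ is spoiled.*

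**Proof:** In the first case, delete the arcs leaving nodes of $P$, and apply Lemma 1 with $X=P$ and $Y=\{n\}$. The trail obtained starts at some $b\in P$ with an arc into $b$, so $b\ne e$. Prefix it with $P[e,b]$. Then $b$ is head-to-head, with anchor $P[b,c]$.

Otherwise no arc leaves $C$. Let $p$ be the non-binary node. Lemma 1 gives a grounded trail from $p$ to $n$ within the subnetwork induced by $C\cup\{p\}$. Prefix it with $P[e,p]$. The result has a head-to-head node, or is a trek with top $e$ on which $p$ has the anchor $P[p,c]$. □

**Lemma 5 (forward influence)** *Let $\delta\in\{+,-\}$. If every grounded trail from $e$ to $n$ is an unspoiled path from $e$ to $n$ of sign $\delta$, then $\delta$ is valid.*

The proof runs the network twice on the same noise, a standard coupling for monotone effects. If changing $e$ alters the likelihood of the observations, it must also switch every node on the boundary of some region around $n$. These nodes are binary, so they move from their worst configuration to their best. We condition on the largest such region, in the manner of the extremal-circuit arguments of percolation theory [Harris, 1960].

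**Proof:** By Lemma 2 we may take $e$ to be a root, and by attaching a probe we may take $n$ to be a binary sink. For such networks we use induction on the number of arcs. Exchanging the values of $n$ if necessary, let $\delta=+$. Delete barren nodes, and fix values $e_1>e_2$.

If $e$ has no child, there is nothing to prove. If it has several, raise the value transmitted along its outgoing arcs from $e_2$ to $e_1$, one arc at a time. Each step takes place in a model of a subnetwork in which $e$ keeps only one arc, so the induction hypothesis applies. Assume, then, that $e$ has exactly one child $x$.

*The coupling.* For each unobserved $v\ne e$, let $U_v$ be an independent uniform variable on $(0,1)$. For $i=1,2$, set $X^i_e=e_i$ and define in topological order
$$X^i_v=\min\{t:\Pr(v\le t\mid X^i_{\mathrm{pa}(v)})\ge U_v\},\qquad L^i=\prod_{c\in O}\Pr(o_c\mid X^i_{\mathrm{pa}(c)}).$$
Then $\Pr(n=1\mid e_i,o)=E[L^iX^i_n]/E[L^i]$. Put $\mu=\Pr(n=1\mid e_2,o)$ and
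$$\Delta=L^1(X^1_n-\mu)-L^2(X^2_n-\mu).$$
The second term has mean zero, so it suffices to prove $E[\Delta]\ge0$.

Say that an unobserved node $v$ *changes* if $X^1_v\ne X^2_v$, and let $s(v)$ be the sign of $X^1_v-X^2_v$. For fixed $U_v$, the value of $v$ is monotone in each parent as the arc sign prescribes. A changing node $v\ne e$ therefore has a changing parent $p$ such that $s(p)\otimes\operatorname{sign}(p\to v)$ is $s(v)$ or $?$. Tracing backwards gives:

(∗) Every changing node $v$ is reached from $e$ by a path of changing nodes whose sign product is $s(v)$ or $?$.

*Pockets.* For a set $C$, let $\partial C$ consist of the nodes outside $C$ that have a child in $C$. Call $C$ a *pocket* if

- $n\in C$ and $e,x\notin C$;
- no arc leaves $C$; and
- every node of $\partial C$ is binary and changes.

Only the last condition depends on the noise. A union of pockets is a pocket, so there is a largest pocket whenever there is any. We split $E[\Delta]$ accordingly.

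*There is no pocket.* Suppose that an observed node $c$ has a changing parent. By (∗), there is a path $P$ from $e$ to $c$ whose unobserved nodes all change. It contains $x$ and avoids the sink $n$. By Lemma 4, the component of $n$ in $G-P$ is a pocket, a contradiction. Hence $L^1=L^2$. Also $X^1_n\ge X^2_n$ by (∗), since all paths from $e$ to $n$ are positive. Thus $\Delta\ge0$.

*The largest pocket is a given set $C$.* Let $\mathcal U$ denote the noise variables outside $C$. Since no arc leaves $C$, they determine both runs outside $C$. They also determine whether $C$ is the largest pocket, because the boundary of every superset of $C$ lies outside $C$. It is therefore enough to prove $E[\Delta\mid\mathcal U]\ge0$ on this event.

For an assignment $z$ to $\partial C$, let $\varphi(z)$ be the probability of $n=1$ computed from the tables of $C$, with the boundary fixed at $z$, conditional on the observations in $C$. Let $z^i$ be the boundary values in run $i$. For every value of $\mathcal U$,
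$$E[L^i(X^i_n-\mu)\mid\mathcal U]=\lambda_i\,(\varphi(z^i)-\mu),\qquad \lambda_i=E[L^i\mid\mathcal U]>0. \tag{1}$$
For $i=2$ the left side has mean zero. Hence $\min\varphi\le\mu\le\max\varphi$.

Now let $C$ be a pocket and $p\in\partial C$. The subnetwork $G_p$ induced by $C\cup\{p\}$ has $p$ as a root and lacks the arc $e\to x$. Let $Q$ be a path from $e$ to $p$ as in (∗). It lies outside $C$. If $T$ is any grounded trail from $p$ to $n$ in $G_p$, then $Q$ followed by $T$ is a grounded trail of $G$, and so is an unspoiled positive path. It follows that $Q$ has sign $s(p)$, and that $T$ is an unspoiled path of sign $s(p)$.

By the induction hypothesis for $G_p$, the function $\varphi$ is monotone in $p$ with direction $s(p)$, whatever the other boundary values are. Every $p\in\partial C$ is binary and changes in its direction $s(p)$. Therefore $\varphi(z^1)=\max\varphi$ and $\varphi(z^2)=\min\varphi$, and (1) gives
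$$E[\Delta\mid\mathcal U]=\lambda_1(\max\varphi-\mu)+\lambda_2(\mu-\min\varphi)\ge0.\qquad\square$$

## Exact Belief Propagation

When $e$ is binary, a trek whose top is not $e$ can also carry a definite sign. We treat such treks by conditioning on their tops, and this is where a restriction enters.

**Definition 6 (tangled query)** *The* sources *of a query $(e,n)$ are the tops of the treks from $e$ to $n$. The query is* tangled *if $e$ is binary and there is a node $b$ such that*

*(i) $b$ has a path to a binary unobserved ancestor of an observed node, and*

*(ii) two different sources have paths to $b$ that share only $b$, where $b$ may itself be one of the two sources only if it is non-binary.*

*Otherwise the query is* untangled.

Each of the following conditions alone makes a query untangled:

- The evidence $e$ is non-binary.
- There is at most one source. This holds if $e$ or $n$ has no unobserved parent, or if the network is singly connected.
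- Every binary unobserved ancestor of an observed node is a root. This holds if $O$ is empty, and in two-layer networks of causes and findings.

**Lemma 6 (first source)** *Let $e$ and $n$ be binary sinks, let the query be untangled, and let $\Sigma(e,n)=\delta\in\{+,-\}$. Let $r$ be a source with no other source among its ancestors. Then there are signs $\sigma_e,\sigma_n$ with $\sigma_e\otimes\sigma_n=\delta$ such that, for $t\in\{e,n\}$, every grounded trail from $r$ to $t$ is an unspoiled path from $r$ of sign $\sigma_t$.*

**Proof:** Every grounded trail between $e$ and $n$ is an unspoiled trek of sign $\delta$. Let $F$ be one with top $r$, and let $\sigma_e,\sigma_n$ be the signs of its arms. For $v\in F-r$, write $F[v]$ for the part of its arm from $v$ to the end. By symmetry, it suffices to consider a grounded trail $T$ from $r$ to $n$. Fix disjoint anchors for its head-to-head nodes.

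We shall *truncate* $T$ at a node $b\ne n$, as follows. Form the subnetwork consisting of $T[b,n]$ and the anchors of its inner head-to-head nodes. Apply Lemma 1 to it, with $X=\{b\}$ and with $Y$ its other nodes on $F$. This gives a grounded trail $S$ from $b$ to a node $w'\in F$ that begins with the same arc as $T[b,n]$. The trail $S$ and its anchors meet $F$ only at $w'$ and possibly at $b$.

*Step 1: $T$ begins with an arc out of $r$.* Otherwise truncate at $r$. The arm not containing $w'$, the trail $S$ and $F[w']$ form a grounded trail between $e$ and $n$ that contains an arc into $r$. It must be a trek, and its top is then a source and a proper ancestor of $r$. This contradicts the choice of $r$.

*Step 2: $T$ is not spoiled.* Suppose that it is. Let $b$ be its first head-to-head node or, if it has none, a non-binary node other than $r$ that has an anchor. Let $P$ be the path $T[r,b]$ followed by the anchor of $b$, and let $w$ be the last node of $P$ on $F$.

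If $w\ne r$, then $w$ has an anchor as a node of $F$, and so is binary. Every node of $P[r,w]$ then satisfies Definition 6(i). Moreover, $P-r$ cannot meet both arms. If it did, two consecutive visits $v,v'$ to $F-r$ would lie on different arms. Then $F[v]$, $P[v,v']$ and $F[v']$ would form a trek with top $v$, and the paths $F[r,v']$ and $P[v,v']$ would make the query tangled. For this step we may therefore replace $F[r,w]$ by $P[r,w]$. Whether or not $w=r$, we now have $P\cap F=P[r,w]$.

Truncate $T$ at $b$. The trail $S$ and its anchors meet $P$ only at $b$, so $w'\notin P$. There are three cases.

1. *Either $w=r$, or $w'$ is on the arm of $w$.* Join the arm not containing $w'$, the path $P[r,b]$, the trail $S$ and $F[w']$. This is a grounded trail between $e$ and $n$ on which $b$ keeps its anchor. It is spoiled at $b$.
2. *The nodes $w\ne r$ and $w'$ are on different arms, and $b$ comes after $w$ on $P$.* Join $F[w]$, $P[w,b]$, $S$ and $F[w']$. Again we get a grounded trail between $e$ and $n$ that is spoiled at $b$.
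3. *The nodes $w\ne r$ and $w'$ are on different arms, and $b\in P[r,w]$.* Then $F[b]$, $S$ and $F[w']$ form a grounded trail between $e$ and $n$, hence a trek. Its top $r'$ lies on $S$, so $r'\ne r$. The paths $F[r,b]$ and $S[r',b]$ share only $b$. We have $r'=b$ only if $S$ begins with an arc out of $b$, in which case $b$ is non-binary. The query is thus tangled.

Each case is a contradiction. Hence $T$ is an unspoiled path from $r$.

*Step 3: $T$ has sign $\sigma_n$.* For $v\in F$, let $\pi(v)$ be the sign of $F[r,v]$. Cut $T$ at its nodes on $F$, and consider a piece from $v$ to $v'$. If both ends are on one arm, substituting the piece for $F[v,v']$ gives a trek between $e$ and $n$. Otherwise $F[v]$, the piece and $F[v']$ give one. That trek has sign $\delta=\sigma_e\otimes\sigma_n$, so in both cases the piece has sign $\pi(v)\otimes\pi(v')$. Multiplying over the pieces gives $\pi(n)=\sigma_n$. □

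**Theorem 1 (grounded trails)** *Consider a QPN without synergies, with any given numbers of values and any earlier observations. For every query, each valid sign is equal to or weaker than $\Sigma(e,n)$. For every untangled query,*
$$I(e,n)=\Sigma(e,n).$$

**Proof:** The first assertion follows from Lemma 3. For the second, suppose that all grounded trails have corrected sign $\delta\in\{+,-\}$. We must show that $\delta$ is valid. When there are no grounded trails, this applies to both signs and gives $0$.

If $e$ is non-binary, all grounded trails are paths from $e$, and Lemma 5 applies.

If $e$ is binary, attach a positive probe to $e$ and a probe of sign $\delta$ to $n$. This does not change the sources. It now suffices to prove $\operatorname{Cov}(e,n\mid o)\ge0$ for an untangled query between binary sinks, all of whose grounded trails have corrected sign $+$. We use induction on the number of nodes, noting that an untangled query stays untangled in subnetworks.

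If there is no grounded trail, Lemma 5 applies with both signs, and the covariance is zero. Otherwise take $r$ as in Lemma 6. As in the theory of associated variables [Esary *et al.*, 1967], write
$$\operatorname{Cov}(e,n\mid o)=\operatorname{Cov}\big(E[e\mid r,o],\,E[n\mid r,o]\;\big|\;o\big)+E\big[\operatorname{Cov}(e,n\mid r,o)\;\big|\;o\big].\tag{2}$$
By Lemmas 6 and 5, the two conditional expectations are monotone in $r$ in the same direction, so the first term is nonnegative. By Lemmas 6 and 2, the distribution of $(e,n)$ given $o$ and any value of $r$ comes from a model of $G-r$. The second term is therefore nonnegative by induction. □

The theorem also identifies a reading of the original rule that is correct for multivalued variables, namely quadrant dependence [Lehmann, 1966]. This bears on the question raised by Carter [2022].

**Corollary 1 (threshold evidence)** *Consider a QPN without synergies or earlier observations. The sign sum of the active trails from $e$ to $n$ is the strongest sign that holds for $\operatorname{Cov}(\mathbf 1[e\ge e_0],\mathbf 1[n\ge n_0])$ in all models and for all $e_0,n_0$.*

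**Proof:** Give $e$ a binary child $e'$ through a positive arc. The query $(e',n)$ is untangled. Its grounded trails are the active trails from $e$ prolonged by one arc, and none is spoiled. In any model, $\Pr(e'=1\mid e)$ is a constant plus a nonnegative combination of threshold indicators, and each indicator is realized by a probe. Apply Theorem 1. □

There may be exponentially many grounded trails, and the definition involves disjoint paths. The algorithm in Figure 1 avoids enumerating them. It examines one set per observation: the nodes that lie on every path from $e$ to that observation.

```
Given:  A QPN, observed nodes O, an evidence node e.

Forward(e)             { labels all unobserved nodes }
  H := the subnetwork induced by the ancestors of O ∪ {e};
  W := the component of e in H without the arcs leaving e;
  mark all nodes of W − e;
  K := the subnetwork induced by (H − W) ∪ {e};
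  for each observed c reachable from e in K do
    D := the nodes that lie on every path from e to c;
    mark the non-binary nodes of D − e;
    mark all nodes of each component of K − D that
      sends an arc to D, or
      receives an arc from a non-binary node of D − e;
  label(e) := +;
  for each other unobserved v, in topological order, do
    if v is marked then label(v) := ?
    else if v is in H then
      label(v) := the sign sum of all paths from e to v
    else label(v) := ⊕ over parents p of label(p) ⊗ sign(p → v)

Query(e, n)            { for binary e }
  attach positive probes e', n' to e, n;
  result := 0;
  for each source r of (e', n'), in topological order, do
    Forward(r);
    result := result ⊕ (label(e') ⊗ label(n'));
    delete r;
  Forward(e');
  if label(n') ≠ 0 then result := ?
```

Figure 1: Sign propagation for untangled queries.

**Theorem 2 (computation)** *Consider a QPN without synergies, and let $N=|V|+|A|$.*

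*(1) Forward assigns valid signs to all targets in total time $O((|O|+1)N)$. The label of $n$ is exact if $e$ is non-binary, or if the query has no source other than $e$.*

*(2) For binary $e$, Query returns a valid sign in time $O((|O|+1)\,|V|\,N)$. This sign is exact if the query is untangled.*

**Proof:** (1) We show that the label of $n$ is $\Sigma(e,n)$, computed as though $e$ were non-binary. This sign is valid by Lemma 5. In the stated cases it equals $\Sigma(e,n)$, and Theorem 1 applies. Note that every node of a grounded trail is an ancestor of one of its ends or of an observed node.

Let $n\notin H$. A grounded trail to $n$ must end with an arc $p\to n$, and a grounded trail to a parent $p$ cannot contain $n$. Prolonging a trail by this arc does not affect whether it is spoiled. This justifies the last rule of Forward.

Let $n\in W-e$. By Lemma 1, some grounded trail to $n$ begins with an arc into $e$, so the label should be $?$.

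Finally, let $n\in K-e$. All grounded trails to $n$ lie in $K$, as do the anchors of their nodes other than $e$. In $K$, the node $e$ is a root and all sinks are observed. It remains to show that $n$ is marked if and only if some grounded trail to $n$ is spoiled.

Suppose that $T$ is spoiled. Let $b$ be its first head-to-head node or, if it has none, a non-binary node other than $e$ that has an anchor. Then $T[e,b]$ and the anchor of $b$ form a path $P$ to an observed node $c$. The corresponding set $D$ lies in $P$, and $T[b,n]$ meets $P$ only at $b$. If $b\notin D$, the component of $n$ in $K-D$ contains $b$, and $P$ leads from that component into $D$. If $b\in D$, then either $b=n$ is non-binary, or the first arc of $T[b,n]$ causes the component of $n$ to be marked. In every case $n$ is marked.

Conversely, suppose that $n$ is marked on account of $c$. If $n\in D$, any path from $e$ to $c$ splits at $n$ into a spoiled trek and an anchor. Otherwise let $C$ be the component of $n$ in $K-D$.

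- If $C$ contains an ancestor of $c$, take a shortest trail in $C$ from $n$ to such an ancestor $a$. Since $a\notin D$, some path $P$ from $e$ to $c$ avoids $a$. It avoids the other nodes of the trail too, since they are not ancestors of $c$. Following a path from $a$ towards $c$ until it meets $P$ gives an arc into $P$ from the component of $n$ in $K-P$.
- If $C$ contains no ancestor of $c$, it was marked because of an arc from a non-binary $p\in D-e$. Any path $P$ from $e$ to $c$ contains $p$ and avoids $C$.

In both cases Lemma 4 gives a spoiled trail.

To find $D$, list in topological order the nodes that lie on some path from $e$ to $c$. Then $D$ consists of those that no arc between listed nodes jumps over. Each observation thus takes linear time, and all sign sums of paths are found in one further pass.

(2) A trek consists of descendants of its top, so deleting a source leaves the later sources unchanged. Both labels of a source are nonzero. If the result is not $?$, neither label is ever $?$. Lemmas 2 and 5 then apply at each source. Repeated use of (2) expresses the covariance of the probes as a sum of terms with the accumulated signs, and the last test ensures that the remainder vanishes. The result is therefore valid.

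Suppose that the query is untangled. If $\Sigma(e,n)=\delta\in\{+,-\}$, Lemma 6 shows that each source contributes $\delta$, and no grounded trail remains at the end. If $\Sigma(e,n)=0$, the result is $0$. If $\Sigma(e,n)={?}$, no other sign is valid.

A node is a source exactly when it has paths to $e'$ and $n'$ that share only their start. Two augmenting-path searches decide this in linear time, which gives the stated bound. □

As an illustration, take binary nodes with the positive arcs
$$e\to x,\quad u\to x,\quad u\to y,\quad x\to y,\quad y\to c,\quad x\to z,\quad y\to z,\quad z\to d,\quad x\to n,\quad z\to n,$$
where $c$ and $d$ are observed. For $c$ we have $D=\{e,x,y,c\}$, which leaves the components $\{u\}$ and $\{z,d\}$. Only the first is marked. For $d$ we have $D=\{e,x,z,d\}$, and the remaining component $\{u,y,c\}$ is marked.

The exact signs are thus $?$ at $u$ and $y$, and $+$ at $x$, $z$ and $n$. The original rule gives $?$ at $z$ and $n$, because of the active trail $e\to x\leftarrow u\to y\to z$. If $y$ is given a third value, the component $\{z,d\}$ is marked as well, and the signs at $z$ and $n$ become truly ambiguous.

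## Conclusions and Applications

For untangled queries in networks without synergies, the corrected trail rule extracts all the sign information that the network contains, in polynomial time. The answer does not depend on the observed values. It depends on the outcome sets only through which of them are binary.

This has two uses in modeling. An ambiguous answer is explained by at most two trails, from which Lemma 3 builds numerical models with opposite behavior. These show the modeler where further knowledge is needed. Also, a target can be checked for monotonicity in several observable variables by one query for each of them, with the others treated as observed, and without enumerating their values. The check is exact when these queries are untangled.

Two limitations remain. If synergies are specified as well, the computed signs stay valid but need not be the strongest. For tangled queries, we have proved only that the exact sign lies between $\Sigma(e,n)$ and the result of Query, and these can differ. For instance, let two roots each be a positive parent of the binary nodes $e$ and $n$, and let $n$ have an observed child. Then $\Sigma(e,n)=+$, while Query returns $?$. Here $+$ is valid, since the observation only rescales the columns of the joint table of $e$ and $n$. Whether $I(e,n)=\Sigma(e,n)$ for all tangled queries is open.
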